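\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\def\t{\mathrm{\scriptscriptstyle T}}
\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\pE{\widetilde{\mathbb{E}}}
\def\sle{\sqsubseteq}
\def\eps{\varepsilon}
\def\op{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Block selection with hidden variables: The one-quarter rule and a polynomial-time selector for evenly spread confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of non-zero coefficient blocks when $Q$ grouped responses are regressed on $P$ grouped covariates in the presence of $h$ hidden variables. The error covariance is unrestricted, and each group may be linked, in any way, to a fraction $\alpha$ of the groups on the other side. For groups of equal size and almost all loadings of the hidden variables, the coefficients are identified if $\alpha\le 1/4-h/\{2\min(P,Q)\}$. At $\alpha=1/4$ they need not be. For loadings that are spread evenly over the groups, we give a stable polynomial-time selector, based on semidefinite programming, whose admissible $\alpha$ does not depend on the number or strength of the hidden variables. It allows every fixed $\alpha<1/4$ when $h$ is at most the group size and the groupwise loadings are uniformly well conditioned. With Gaussian loadings and $K$ groups of size $p$ on each side, it allows $\alpha<\{1-\sqrt{2/(p+2)}\}/4$ for $h$ up to $p\sqrt K$, apart from logarithms. Low-degree polynomial tests fail beyond this range of $h$. The case $p=1$ gives robust principal component analysis for $K\times K$ matrices with Gaussian factors and rank $o(\sqrt{K/\log K})$, with $4.5\%$ of every row and column corrupted adversarially. Standard guarantees allow a fraction of order $1/h$. Our regression guarantee requires at least $P$ observations.
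\end{abstract}

\section{Introduction}
When covariates and responses both come in groups, the first question is which covariate groups act on which response groups. \citet{liang2024} call this block selection. They propose the non-zero block selector (NBS) for it and name the bias caused by hidden variables as a topic for further research. This bias is serious, because one unmeasured variable that touches all groups makes every block appear relevant. Two examples illustrate the difficulty.

\begin{itemize}
\item[] \textbf{Example 1. Pathways in expression data}
\item[] Cell composition and laboratory batch affect most pathways at once. Genes are also correlated for many unrelated reasons, so the residual covariance need not reveal the directions of confounding.
\item[] \textbf{Example 2. Linked markets}
\item[] Unobserved economic conditions move the firms and the indices of all countries. The true links between countries may be numerous, and there may be more hidden factors than series recorded in any one country.
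\end{itemize}

We consider the model
\begin{equation}\label{eq model}
(Y_1,\dots,Y_J)=(X_1,\dots,X_K)
\begin{pmatrix}B_{11}&\cdots&B_{1J}\\ \vdots&\ddots&\vdots\\ B_{K1}&\cdots&B_{KJ}\end{pmatrix}+ZA+E,
\qquad Z=X\Gamma+W,
\end{equation}
where the $h$ columns of $Z$ are not observed. Regressing $Y$ on $X$ estimates $B+\Gamma A$ rather than $B$. We assume no structure for the covariance of $E$ and no factor model for $X$, and no block is known in advance to be zero. The two terms must therefore be separated through block sparsity. We ask how many non-zero blocks this permits, and whether that number can be reached by an efficient method.

\subsection{Related work}
Most corrections for hidden variables obtain one loading matrix from additional information. This may be a set of negative controls \citep{gagnon2012}, a factor structure in the residuals \citep{wang2017,bing2022}, or a factor structure in the covariates \citep{cevid2020,miao2023}. Given one loading matrix, a sparse effect is identified when, roughly, fewer than half of its entries are non-zero \citep{wang2017,miao2023}. In our setting neither matrix is available. \citet{asiaee2026} study a complementary regime in which each hidden cause affects few variables.

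Separating a sparse matrix from one of rank $h$ is robust principal component analysis (PCA). A constant fraction of corrupted entries can be tolerated if their positions are random \citep{candes2011}. Arbitrary positions were considered by \citet{chandra2011}. The standard guarantees for them allow a fraction of order $1/h$ in each row and column \citep{hsu2011,netrapalli2014}. This order cannot be improved under incoherence alone: a matrix with $h$ equal all-ones blocks on its diagonal is perfectly incoherent and has density $1/h$. We are not aware of an earlier polynomial-time guarantee for a constant fraction of arbitrary corruptions per row and column at polynomially growing rank, even for Gaussian factors.

When all blocks of $\Gamma A$ are square and invertible, the problem is a form of robust group synchronization \citep{wangsinger2013,lerman2022}. Without noise it can then be solved by a majority vote on ratios of blocks. This device is unavailable when $h$ exceeds the group size. Identification is related to unique low-rank matrix completion, for which \citet{jackson2016} give minimum-degree conditions.

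Our algorithm uses the relaxations of \citet{lasserre2001}. Turning an identification proof into an estimator, with a moment certificate among the unknowns, is a method from robust statistics \citep{hopkins2018,kothari2018}. Our evenness condition is a grouped version of the certified hypercontractivity in \citet{barak2012,barak2014}. The lower bound follows the low-degree method \citep{kunisky2019} and adapts the planted-vector calculation of \citet{mao2021} to groups.

\subsection{Contributions and organization of the paper}
First, we locate the identification threshold. For groups of equal size, almost all loadings and $h=o\{\min(P,Q)\}$, it is asymptotically one quarter of the blocks in each row and column. No incoherence condition is needed.

Second, we construct a polynomial-time selector for evenly spread loadings. The fraction of non-zero blocks that it tolerates depends only on a measure of evenness, and its mean squared error is within a constant factor of the pilot estimator's error bound. The fraction is one quarter for few hidden variables with well-conditioned loadings. For Gaussian loadings it tends to one quarter as the groups grow, even when $h$ is far larger than the group size. For groups of size one it is a smaller positive constant, which removes the factor $1/h$ from robust PCA with Gaussian factors and rank $o(\sqrt{K/\log K})$.

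Third, we show that for Gaussian loadings our range of $h$ matches the limit of low-degree polynomial tests, up to logarithms.

Section 2 treats identification and presents the selector. Section 3 applies it in several situations and gives the computational lower bound. Section 4 concludes, and the Appendix contains the proofs. The paper is theoretical and reports no numerical experiments.

\section{Model and Indicator}
The covariate groups have sizes $p_1,\dots,p_K$ with sum $P$, and the response groups have sizes $q_1,\dots,q_J$ with sum $Q$. For a $P\times Q$ matrix $M$, we write $M_{kj}$, $M_{k\cdot}$ and $M_{\cdot j}$ for a block, a block row and a block column. For a vector $u$, its part in group $k$ is $u_k$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\op$ is the operator norm. The letter $C$ denotes absolute constants.

\subsection{Block-selection model with hidden variables}
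We treat the $n\times P$ matrix $X$ as given and assume that $W$ and $E$ have mean zero. Then \eqref{eq model} becomes
\[
Y=XF+(WA+E),\qquad F=B+L,\qquad L=\Gamma A .
\]
If $X$ has full column rank, the law of $Y$ determines $F$. The selection indicator is $\Delta_{kj}=1\{B_{kj}\ne0\}$. We call $B$ \emph{$\alpha$-sparse} if
\[
\sum_j\Delta_{kj}\le\alpha J\ \text{ for all }k,\qquad \sum_k\Delta_{kj}\le\alpha K\ \text{ for all }j .
\]
The positions and values of the non-zero blocks are otherwise arbitrary and may depend on $L$.

\subsection{Identification of the indicator}
\begin{thm}\label{thm ident}
Suppose that all $p_k$ are equal, all $q_j$ are equal, $h\ge1$, and
\[
0\le \alpha\le\frac14-\frac{h}{2\min(P,Q)} .
\]
For Lebesgue-almost every $(\Gamma,A)$, the following holds for all $\alpha$-sparse $B$. With $F=B+\Gamma A$, the only $\alpha$-sparse $B'$ satisfying $\rank(F-B')\le h$ is $B'=B$.
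\end{thm}

Thus $B$ is the unique $\alpha$-sparse minimizer of $\rank(F-B')$, and $h$ need not be known. The constant $1/4$ cannot be increased.

\begin{prop}\label{prop quarter}
Suppose that $K$ and $J$ are multiples of four and that no block of $\Gamma A$ is zero. Let $\Gamma'$ and $A'$ be obtained by changing the signs of the loadings in half of the groups on each side. There are $1/4$-sparse matrices $B$ and $B'$, with $KJ/4$ non-zero blocks each and no such position in common, for which $B+\Gamma A=B'+\Gamma'A'$. For suitable Gaussian errors, the two models give $Y$ the same law.
\end{prop}

\subsection{Evenly spread confounding}
Theorem \ref{thm ident} gives neither stability under noise nor an algorithm. For these we need a quantitative condition.

We call a subspace $\mathcal U\subseteq\mR^P$ \emph{$\theta$-even} if
\begin{equation}\label{eq even}
(1+\theta^2)\|u\|^2\|u'\|^2-K\sum_{k=1}^K\|u_k\|^2\|u'_k\|^2
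\end{equation}
is a sum of squares of bilinear forms in $(u,u')\in\mathcal U\times\mathcal U$. Setting $u'=u$ shows that the numbers $\|u_k\|^2$ then have coefficient of variation at most $\theta$. We say that $\mathcal U$ has \emph{leverage} at most $\mu$ if $\|u_k\|^2\le\mu\|u\|^2/K$ for all $k$ and all $u\in\mathcal U$. The same definitions apply in $\mR^Q$, with $J$ in place of $K$. Both properties pass to subspaces and persist when $\theta$ or $\mu$ is increased.

\begin{assumption}[Evenness]\label{ass even}
There are block-diagonal matrices $H_1$ and $H_2$, with singular values in $[1/\kappa,1]$, such that the column space and the row space of $H_1LH_2$ are $\theta$-even and have leverage at most $\mu$, where $\mu\ge1$.
\end{assumption}

\begin{assumption}[Sparsity]\label{ass sparse}
The matrix $B$ is $\alpha$-sparse, with
\[
\alpha<\alpha^*(\theta):=\frac14\Big(1-\frac{\theta}{\sqrt{1+\theta^2}}\Big).
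\]
\end{assumption}

\begin{assumption}[Pilot estimator]\label{ass pilot}
We are given $\tilde F$ and $\eps>0$ with $\max_{k,j}\|\tilde F_{kj}-F_{kj}\|\le\eps$.
\end{assumption}

The matrices $H_1$ and $H_2$ are unknown, and they allow groups to be affected to different degrees. Assumption \ref{ass even} does not restrict the singular values of $L$, so strong and weak hidden variables may coexist. The leverage bound always holds with $\mu=\max(K,J)$, and $\mu$ does not affect the admissible $\alpha$. Assumption \ref{ass pilot} permits arbitrary dependence among the pilot errors. Define
\[
\eta=\theta\sqrt{2\alpha(1-2\alpha)},\qquad \rho=2\alpha+\eta,\qquad \gamma=(1-2\rho)/4 .
\]
For $\alpha<1/4$, the inequality in Assumption \ref{ass sparse} is equivalent to $\rho<1/2$. Hence $0<\gamma\le1/4$.

The following argument explains why the rank plays no role. By the Cauchy--Schwarz inequality, a vector $u$ in a $\theta$-even subspace satisfies
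\begin{equation}\label{eq spread}
\sum_{k\in S}\|u_k\|^2\le\rho\|u\|^2\qquad\text{whenever }|S|\le2\alpha K .
\end{equation}
Take $\kappa=1$, and suppose that $B+L=B'+L'$ are two admissible decompositions. Let $\Pi_1$ project onto the column space of $L$, and let $\Pi$ project onto the row space of $L'$. The difference $D=L'-L$ is $2\alpha$-sparse and satisfies $(I-\Pi_1)D(I-\Pi)=0$. By \eqref{eq spread} and duality,
\[
\|D\|^2\le\|\Pi_1D\|^2+\|D\Pi\|^2\le2\rho\|D\|^2 .
\]
Therefore $D=0$. The selector is built so that a version of this argument survives convex relaxation.

\subsection{Indicator optimization program}
We use the norm $\mathcal N$ given by
\[
\mathcal N(D)^2=\max\Big\{\frac{\|D\|^2}{KJ},\ \max_k\frac{\|D_{k\cdot}\|^2}{\mu J},\ \max_j\frac{\|D_{\cdot j}\|^2}{\mu K}\Big\}.
\]
For a center $L_0$ and a radius $r$, we define a polynomial system $\mathcal S(L_0,r)$. Its main unknowns are a candidate $M$ for $L$, indicators $w_{kj}$, a block-diagonal $Q\times Q$ matrix $H$ with blocks $H_{jj}$, and a symmetric $Q\times Q$ matrix $\Pi$. Its auxiliary unknowns are a $Q^2\times Q^2$ matrix $R$, scalars $t_k,t'_j$, and matrices $\Xi_k,\Xi'_j$. The constraints, for all $k$ and $j$, are as follows.
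\begin{itemize}
\item[(S1)] $w_{kj}^2=w_{kj}$, $\ \sum_jw_{kj}\le\alpha J$, $\ \sum_kw_{kj}\le\alpha K$, and $(1-w_{kj})\|\tilde F_{kj}-M_{kj}\|^2\le\eps^2$.
\item[(S2)] $\kappa^{-2}I\preceq H_{jj}H_{jj}^\t\preceq I$, $\ \Pi^2=\Pi$, $\ MH\Pi=MH$, and $\Pi_{\cdot j}\Pi_{\cdot j}^\t\preceq(\mu/J)I$.
\item[(S3)] The following identity in row vectors $x,x'\in\mR^Q$ holds coefficient by coefficient:
\[
(1+\theta^2)\|x\Pi\|^2\|x'\Pi\|^2-J\sum_j\|(x\Pi)_j\|^2\|(x'\Pi)_j\|^2=\|(x\otimes x')R\|^2 .
\]
\item[(S4)] $(M-L_0)_{k\cdot}=t_k\Xi_k$, $\ (M-L_0)_{\cdot j}=t'_j\Xi'_j$, $\ \|\Xi_k\|^2=\|\Xi'_j\|^2=1$, and $\mathcal N(M-L_0)\le r$.
\end{itemize}
The last condition stands for $1+K+J$ quadratic inequalities. We write every inequality as an equation with a slack term, which is $s^2$ in the scalar case and $SS^\t$ in the matrix case.

A \emph{pseudo-expectation} of degree $d$ for this system is a linear functional $\pE$ on polynomials of degree at most $d$ with three properties. It has $\pE1=1$, it is non-negative on squares, and it vanishes on polynomial multiples of the equations. Finding one is a semidefinite program of size $(P+Q)^{O(d)}$. Evaluation at any actual solution is a pseudo-expectation.

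\begin{algorithm}[h]
\caption{Even block selector}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\tilde F$, $\eps$, $\alpha$, $\theta$, $\kappa$, $\mu$, and a degree $d$.
\State Step 1: Set $r_*=8\kappa^2\eps/\gamma$, $\ T=\lceil\log_2(\|\tilde F\|/\eps+\sqrt{KJ})\rceil$, and $\hat L=0$.
\State Step 2: For $i=T,T-1,\dots,0$, find a pseudo-expectation $\pE$ of degree $d$ for $\mathcal S(\hat L,2^ir_*)$ and replace $\hat L$ by $\pE M$.
\State Step 3: With $\tau=11\mu\kappa^2\eps/\gamma$, set
\[
\hat\Delta_{kj}=1\{\|\tilde F_{kj}-\hat L_{kj}\|>\tau\},\qquad \hat B_{kj}=\hat\Delta_{kj}(\tilde F_{kj}-\hat L_{kj}).
\]
\State \textbf{Output:} $\hat\Delta$, $\hat B$, $\hat L$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance of the selector}
\begin{thm}\label{thm main}
Suppose that Assumptions \ref{ass even}--\ref{ass pilot} hold. There is a degree $d$, depending only on $(\alpha,\theta,\kappa)$, for which all $T+1$ programs in Algorithm \ref{alg} are feasible. Whichever feasible points are chosen,
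\[
\frac{\|\hat L-L\|^2}{KJ}\le\frac{4\kappa^4\eps^2}{\gamma^2},\qquad
\|\hat B_{kj}-B_{kj}\|\le2\tau\Delta_{kj}\quad\text{for all }k,j .
\]
No zero block is selected, and every block with $\|B_{kj}\|>2\tau$ is selected. In particular, $\hat\Delta=\Delta$ if all non-zero blocks have norm above $2\tau$.
\end{thm}

\begin{rmk}
The algorithm does not use $h$. If $F$ is observed exactly, any $\eps>0$ is valid, so $B$ is recovered to any accuracy with logarithmically many programs. Throughout, polynomial time refers to the number and size of these programs for fixed $(\alpha,\theta,\kappa)$. We treat their solutions as exact. The degree $d$ may be large, and we do not claim that the method is practical.
\end{rmk}

\begin{rmk}
The certificate \eqref{eq even} has degree four, whereas \eqref{eq spread} has degree two. Passing between them requires a square root, which is not available inside the relaxation. The normalizing variables in (S4) allow us to approximate it, with an error that is a small multiple of $r^2$. The shrinking radii in Step 2 then remove this error.
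\end{rmk}

\section{Joint estimation under various situations}

\subsection{No more hidden variables than the group size}
\begin{coro}\label{coro few}
Let $L=U\Lambda V^\t$, where $\Lambda$ is any $h\times h$ matrix. Suppose that each group of rows $U_k$ and $V_j$ has rank $h$, with its $h$ singular values in $[1,\kappa]$. Then Assumption \ref{ass even} holds with $\theta=0$ and $\mu=1$. Under Assumption \ref{ass pilot}, Theorem \ref{thm main} therefore applies for every $\alpha<1/4$, with $\tau=44\kappa^2\eps/(1-4\alpha)$.
\end{coro}

This class of loadings is closed under the sign changes in Proposition \ref{prop quarter}. Its threshold is thus exactly $1/4$, both for identification and for efficient stable recovery. Below it, blocks need only exceed a constant multiple of the pilot error to be selected.

\subsection{More hidden variables than the group size}
When $h$ exceeds the group size, a single block of $L$ can be any matrix, and confounding can be recognized only across many groups. Gaussian loadings remain even far into this range.

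\begin{thm}\label{thm gauss}
Let $G$ be a $Kp\times h$ matrix of independent standard normal entries, divided into $K$ groups of $p$ rows. Let $K\to\infty$, with $p$ and $h$ allowed to vary, and suppose that
\begin{equation}\label{eq range}
(h/p+\log K)^2\log(2h)=o(K).
\end{equation}
For every fixed $\xi>0$, with probability tending to one, the column space of $G$ is $\theta$-even with $\theta^2=2/p+\xi$ and has leverage at most $C\{1+(h+\log K)/p\}$.
\end{thm}

\begin{coro}\label{coro many}
Let all covariate groups have size $p$ and all response groups size $q$. Suppose that $K,J\to\infty$ and that \eqref{eq range} holds for both $(K,p)$ and $(J,q)$. Let $L=T_1G_1\Lambda G_2^\t T_2$, where $G_1$ and $G_2$ are standard Gaussian, $\Lambda$ is any $h\times h$ matrix, and $T_1,T_2$ are block diagonal with singular values in $[1,\kappa]$. Fix a positive integer $p_0\le\min(p,q)$ and
\[
\alpha<\frac14\Big(1-\sqrt{\frac{2}{p_0+2}}\Big).
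\]
With probability tending to one, the conclusions of Theorem \ref{thm main} hold simultaneously for all $\alpha$-sparse $B$ and all pilots satisfying Assumption \ref{ass pilot}. Here $\theta$ depends only on $(\alpha,p_0)$, and
\[
\mu=C\{1+(h+\log K)/p+(h+\log J)/q\}.
\]
If $\min(p,q)\to\infty$, every fixed $\alpha<1/4$ is covered.
\end{coro}

\begin{rmk}
The bound on $\alpha$ exceeds $0.17$ for groups of size $20$ and exceeds $0.045$ for groups of size one. The latter case, with $J=K$, is ordinary robust PCA. It allows rank $o(\sqrt{K/\log K})$, any condition number, and corruptions chosen with full knowledge of $L$.
\end{rmk}

\subsection{A computational barrier}
Condition \eqref{eq range} stops near $h=p\sqrt K$, although identification extends to $h$ of order $pK$. The next result gives evidence that this gap is intrinsic.

Let $J=K$, let all groups have size $p$, and fix $0<\alpha<1/4$. Let $G_1$ and $G_2$ be independent $P\times(h+1)$ standard Gaussian matrices. Under $\mP_0$, set $F=G_1G_2^\t$, so there are no direct effects. Under $\mP_1$, first multiply each of the $2K$ groups in the last columns of $G_1$ and $G_2$ by an independent copy of $\sqrt{2b/\alpha}$, where $b$ is Bernoulli with mean $\alpha/2$. Then $F=G_1G_2^\t=L+B$, where $L$ has $h$ Gaussian factors and $B$ is the product of the last columns. With probability tending to one as $K\to\infty$, this $B$ is non-zero and $\alpha$-sparse.

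\begin{thm}\label{thm low}
Let $f$ be a polynomial of degree at most $\ell$ in the entries of $F$. If $a:=8\ell p/(\alpha^2h)\le1/2$, then
\[
(\mE_1f-\mE_0f)^2\le(e^{4Ka^2}-1)\operatorname{Var}_0(f).
\]
\end{thm}

Polynomials of degree $\ell$ thus cannot separate the two laws when $h/(\ell p\sqrt K)\to\infty$. Yet the laws are statistically distinguishable when $\alpha\le1/4-(h+1)/(2P)$. Indeed, by Theorem \ref{thm ident}, under $\mP_0$ there is almost surely no $\alpha$-sparse $B$ with $\rank(F-B)\le h$. Theorem \ref{thm low} concerns polynomial tests and is not a lower bound for all algorithms.

\subsection{Selection from regression data}
\begin{coro}\label{coro ols}
Suppose that Assumptions \ref{ass even} and \ref{ass sparse} hold, that $p_k\le p$ and $q_j\le q$, and that $X^\t X/n\succeq\lambda I$ with $\lambda>0$. Suppose that each column $e$ of $WA+E$ satisfies $\mE\exp(v^\t e)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. For $0<\nu<1$, take
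\[
\tilde F=(X^\t X)^{-1}X^\t Y,\qquad
\eps^2=\frac{8\sigma^2q\{2p+\log(KQ/\nu)\}}{n\lambda}.
\]
Then the conclusions of Theorem \ref{thm main} hold with probability at least $1-\nu$.
\end{coro}

This pilot requires $n\ge P$. The number of responses may be much larger than $n$, and their errors may be arbitrarily dependent.

\section{Conclusion}
Block sparsity can separate direct effects from hidden confounding without negative controls or a model for the error covariance. For generic loadings, equal group sizes and $h=o\{\min(P,Q)\}$, the limit is one quarter of the blocks in each row and column. For evenly spread loadings, a polynomial-time selector tolerates a fraction that does not decrease with the rank. It reaches the limit in the setting of Corollary \ref{coro few}, and in that of Corollary \ref{coro many} when the groups grow.

Two questions remain open. For bounded group sizes and growing $h$, our admissible fraction is a constant below $1/4$, and we do not know whether this gap can be closed efficiently. It would also be valuable to obtain the same guarantees with a practical algorithm.

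\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem \ref{thm ident}]
We may assume that $\Gamma$ and $A$ have rank $h$. Suppose that $B'\ne B$ is $\alpha$-sparse with $\rank(F-B')\le h$. Put $D=B'-B$ and $s=\rank D\ge1$. Let $c$ be the dimension of the intersection of the column spaces of $D$ and $L$, and let $c'$ be the corresponding dimension for the row spaces. Write $D=U_DV_D^\t$ with factors of rank $s$. Then
\[
F-B'=L-D=(\Gamma,\ U_D)(A^\t,\ -V_D)^\t .
\]
The two factors have $h+s$ columns and ranks $h+s-c$ and $h+s-c'$. Sylvester's inequality gives $h\ge h+s-c-c'$, a classical rank bound \citep{marsaglia1974}. Hence $c\ge s/2$ or $c'\ge s/2$. We exclude the first case for almost every $\Gamma$. The second is excluded for almost every $A$ in the same way.

Each column of $D$ has at most $m=\lfloor2\alpha P\rfloor$ non-zero entries. If $c\ge s/2$, the column space of $\Gamma$ can therefore be produced in three steps.
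\begin{itemize}
\item[(i)] Choose $s$ independent vectors, up to scale, with supports of size at most $m$. For given supports this takes at most $s(m-1)$ parameters.
\item[(ii)] Choose a $c$-dimensional subspace of their span. This takes $c(s-c)$ parameters.
\item[(iii)] Extend it to an $h$-dimensional subspace of $\mR^P$. This takes $(h-c)(P-h)$ parameters.
\end{itemize}
There are finitely many choices of $s$, $c$ and the supports. Since $s\le2c$ and $1\le c\le h$, each choice yields a semialgebraic family of subspaces of dimension at most
\[
2c(m-1)+ch+(h-c)(P-h)=h(P-h)-c(P-2h-2m+2).
\]
The hypothesis gives $2m\le P-2h$, so this is less than $h(P-h)$, the dimension of the Grassmannian. The corresponding matrices $\Gamma$ form a null set, which does not depend on $B$ or $B'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop quarter}]
On each side, divide the groups into four equal classes numbered $0,1,2,3$, with the signs changed in classes $2$ and $3$. Put $L'=\Gamma'A'$. On a pair of classes $(a,b)$, the matrix $L-L'$ equals $2L$ if exactly one of $a,b$ is at least $2$, and it is zero otherwise. Let $B$ equal $L'-L$ on the pairs with $a+b$ even and zero elsewhere. Let $B'$ equal $L-L'$ on the pairs with $a+b$ odd and zero elsewhere. Then $B+L=B'+L'$. In each of $B$ and $B'$, every class is linked to exactly one class on the other side, which gives the stated sparsity.

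In both models let $W$ have independent $N(0,I)$ rows. Independently, let the rows of $E$ be independent $N(0,I+A'^\t A')$ in the first model and $N(0,I+A^\t A)$ in the second. The rows of the total error then have covariance $I+A^\t A+A'^\t A'$ in both.
\end{proof}

We next prepare the proof of Theorem \ref{thm main}. For polynomials in the unknowns of $\mathcal S(L_0,r)$, write $f\sle g$ if $g-f$ is a sum of squares plus a sum of polynomial multiples of the equations. All terms must have degree bounded by a constant that depends only on $(\alpha,\theta,\kappa)$. For $d$ large enough, $f\sle g$ implies $\pE f\le\pE g$. Equalities below are understood modulo the equations.

Any number of these relations may be added, and $0\sle f$, $0\sle g$ imply $0\sle fg$. An inequality between quadratic forms with constant coefficients remains valid with $\sle$ after polynomials of bounded degree are substituted. The Cauchy--Schwarz inequality holds with $\sle$ by Lagrange's identity.

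We also use the theorem of \citet{schmudgen1991}. If $\{g_1\ge0,\dots,g_m\ge0\}$ is compact and a polynomial $f$ is strictly positive on it, then $f$ is a sum of terms, each a square multiplied by a product of some of the $g_i$.

\begin{lem}\label{lem key}
Let all of the following be polynomials, or matrices of polynomials, of degree at most four. Let $\Pi$ be symmetric and satisfy $\Pi^2=\Pi$ and (S3) for some $R$. Let $z_j^2=z_j$ and $\sum_jz_j\sle2\alpha J$. Let $N=c_1N_1+c_2N_2$ have $Q$ columns, where $\|N_1\|^2\sle1$ and $\|N_2\|^2\sle1$. Then, with $\zeta=\gamma/(128\kappa^4)$,
\[
(1+2\gamma)\|N\Pi\|^2\sle\frac12\|N\|^2+\frac1{2\gamma}\sum_j(1-z_j)\|N_{\cdot j}\|^2+2\zeta(c_1^2+c_2^2).
\]
The same holds with $(P,K)$ in place of $(Q,J)$.
\end{lem}

\begin{proof}
Put $e_j=\|(N\Pi)_{\cdot j}\|^2$, $g=\sum_je_j$ and $\bar z=J^{-1}\sum_jz_j$.

Part 1. We first prove a squared version of \eqref{eq spread}. Summing (S3) over all pairs of rows of $N$ gives $J\sum_j(e_j-g/J)^2\sle\theta^2g^2$. Also,
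\[
J^{-1}\sum_j(z_j-\bar z)^2=\bar z(1-\bar z)\sle2\alpha(1-2\alpha),
\]
because the difference is $(2\alpha-\bar z)(1-2\alpha-\bar z)$ and $\alpha<1/4$. By Cauchy--Schwarz,
\begin{equation}\label{eq squared}
\Big(\sum_jz_je_j-\bar zg\Big)^2=\Big\{\sum_j(z_j-\bar z)(e_j-g/J)\Big\}^2\sle\eta^2g^2 .
\end{equation}

Part 2. We now take an approximate square root. With $c=(c_1,c_2)^\t$, write $\sum_jz_je_j-\bar zg=c^\t\mathsf Ac$ and $g=c^\t\mathsf Gc$. Here $\mathsf A$ and $\mathsf G$ are symmetric $2\times2$ polynomial matrices built from $N_1,N_2,\Pi$ and $z$. Part 1 also applies when $c$ is replaced by a constant unit vector $v$, and it gives
\begin{equation}\label{eq net}
(v^\t\mathsf Av)^2\sle\eta^2(v^\t\mathsf Gv)^2,\qquad 0\sle v^\t\mathsf Gv\sle2 .
\end{equation}

Let $\mathcal V$ be a finite set of unit vectors that contains $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$. Let $\mathcal K\subset\mR^6$ be the set of pairs of real symmetric matrices satisfying \eqref{eq net}, as ordinary inequalities, for all $v\in\mathcal V$. The three specified vectors make $\mathcal K$ compact, with a bound depending only on $\eta$. On $\mathcal K$ we have $v^\t(\eta\mathsf G-\mathsf A)v\ge0$ for $v\in\mathcal V$. If $\mathcal V$ is a sufficiently fine net, then $\eta\mathsf G-\mathsf A+(\zeta/2)I$ is positive semidefinite throughout $\mathcal K$.

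The square root of this matrix is continuous on $\mathcal K$. By the Weierstrass theorem, there is a matrix $\mathsf S$ of polynomials in the six entries such that
\[
\mathsf R:=\eta\mathsf G-\mathsf A+\zeta I-\mathsf S^\t\mathsf S
\]
is entrywise within $\zeta/8$ of $(\zeta/2)I$ on $\mathcal K$. We have the identity
\[
c^\t\mathsf Rc=\Big(\mathsf R_{11}-\frac\zeta4\Big)c_1^2+\Big(\mathsf R_{22}-\frac\zeta4\Big)c_2^2+\sum_{\pm}\Big(\frac\zeta8\pm\frac{\mathsf R_{12}}2\Big)(c_1\pm c_2)^2 .
\]
Its four coefficients are strictly positive on $\mathcal K$. Schm\"udgen's theorem represents them through the inequalities that define $\mathcal K$. These representations involve six variables and depend only on $\eta$ and $\zeta$, so their degrees are free of all dimensions. Substituting the polynomial matrices $\mathsf A,\mathsf G$ and using \eqref{eq net}, we obtain $0\sle c^\t\mathsf Rc$. Hence $c^\t\mathsf Ac\sle\eta g+\zeta\|c\|^2$. Since $\bar zg\sle2\alpha g$,
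\begin{equation}\label{eq root}
\sum_jz_je_j\sle\rho g+\zeta\|c\|^2 .
\end{equation}

Part 3. As $\Pi$ is symmetric and idempotent,
\begin{align*}
g&=\sum_j\langle N_{\cdot j},z_j(N\Pi)_{\cdot j}\rangle+\sum_j\langle(1-z_j)N_{\cdot j},(N\Pi)_{\cdot j}\rangle\\
&\sle\frac14\|N\|^2+\sum_jz_je_j+\frac1{4\gamma}\sum_j(1-z_j)\|N_{\cdot j}\|^2+\gamma g .
\end{align*}
Insert \eqref{eq root}, use $1-\rho-\gamma=1/2+\gamma$, and multiply by two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
We analyze one round, assuming that $\mathcal N(L-L_0)\le r$ and $r\ge r_*$.

Part 1. Feasibility and basic relations. The system has a solution with $M=L$, $w=\Delta$, $H=H_2$, and $\Pi$ the projection onto the row space of $LH_2$. The program is therefore feasible.

From now on, $M,w,H,\Pi$ are the unknowns. Let $\Pi_1$ be the constant projection onto the column space of $H_1L$, and set $D=H_1(M-L)H$. By (S2),
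\begin{equation}\label{eq compare}
\kappa^{-4}\|(M-L)_{kj}\|^2\sle\|D_{kj}\|^2\sle\|(M-L)_{kj}\|^2 .
\end{equation}
Since $(I-\Pi_1)H_1L=0$ and $MH(I-\Pi)=0$,
\begin{equation}\label{eq corner}
(I-\Pi_1)D(I-\Pi)=0 .
\end{equation}
It follows that
\begin{equation}\label{eq split}
\|D\|^2=\|\Pi_1D\|^2+\|(I-\Pi_1)D\Pi\|^2\sle\|\Pi_1D\|^2+\|D\Pi\|^2 .
\end{equation}

Put $z_{kj}=\Delta_{kj}+(1-\Delta_{kj})w_{kj}$. Then $z_{kj}^2=z_{kj}$, $\sum_jz_{kj}\sle2\alpha J$ and $\sum_kz_{kj}\sle2\alpha K$. Moreover,
\[
(1-z_{kj})\|D_{kj}\|^2\sle4\eps^2 .
\]
If $\Delta_{kj}=1$, the left side is zero. Otherwise $\|\tilde F_{kj}-L_{kj}\|\le\eps$, and the claim follows from \eqref{eq compare}, (S1) and $\|a+b\|^2\sle2\|a\|^2+2\|b\|^2$.

Part 2. The total error. Write $(L_0-L)_{k\cdot}=t_k^*\Xi_k^*$, with constants $t_k^*$ and $\Xi_k^*$ such that $\|\Xi_k^*\|=1$. By (S4),
\[
D_{k\cdot}=t_k\,(H_1)_{kk}\Xi_kH+t_k^*\,(H_1)_{kk}\Xi_k^*H .
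\]
This has the form required in Lemma \ref{lem key}. With $a_k=t_k^2+t_k^{*2}$, we obtain
\begin{equation}\label{eq row}
(1+2\gamma)\|D_{k\cdot}\Pi\|^2\sle\tfrac12\|D_{k\cdot}\|^2+2J\eps^2/\gamma+2\zeta a_k .
\end{equation}
Here $a_k=\|(M-L_0)_{k\cdot}\|^2+\|(L_0-L)_{k\cdot}\|^2$. Therefore $a_k\sle2\mu Jr^2$ and $\sum_ka_k\sle2KJr^2$.

By Assumption \ref{ass even}, the lemma also applies to $D_{\cdot j}^\t$ with the constant projection $\Pi_1$. This gives
\begin{equation}\label{eq col}
(1+2\gamma)\|\Pi_1D_{\cdot j}\|^2\sle\tfrac12\|D_{\cdot j}\|^2+2K\eps^2/\gamma+2\zeta a'_j ,
\end{equation}
where $a'_j\sle2\mu Kr^2$ and $\sum_ja'_j\sle2KJr^2$. Sum \eqref{eq row} over $k$ and \eqref{eq col} over $j$, and use \eqref{eq split}. The result is
\[
(1+2\gamma)\|D\|^2\sle\|D\|^2+4KJ\eps^2/\gamma+8\zeta KJr^2 .
\]
Equivalently,
\begin{equation}\label{eq total}
\|D\|^2\sle KJ\omega,\qquad \omega:=2\eps^2/\gamma^2+4\zeta r^2/\gamma .
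\end{equation}
The choices of $r_*$ and $\zeta$ give $\kappa^4\omega=r_*^2/32+r^2/32\le r^2/16$.

Part 3. Rows, columns and single blocks. By \eqref{eq corner} and the two leverage bounds,
\begin{align*}
\|D_{k\cdot}(I-\Pi)\|^2&=\|(\Pi_1D)_{k\cdot}(I-\Pi)\|^2\sle(\mu/K)\|D\|^2\sle\mu J\omega,\\
\|(I-\Pi_1)D_{\cdot j}\|^2&=\|(I-\Pi_1)D\Pi_{\cdot j}\|^2\sle(\mu/J)\|D\|^2\sle\mu K\omega .
\end{align*}
Relation \eqref{eq row} implies $\|D_{k\cdot}\Pi\|^2\sle\frac12\|D_{k\cdot}\|^2+\mu J\omega$, and \eqref{eq col} implies the analogous bound for columns. Adding the complementary parts yields
\begin{equation}\label{eq lines}
\|D_{k\cdot}\|^2\sle4\mu J\omega,\qquad\|D_{\cdot j}\|^2\sle4\mu K\omega .
\end{equation}
Equation \eqref{eq corner} also reads $D=\Pi_1D+D\Pi-\Pi_1D\Pi$. Hence
\begin{equation}\label{eq block}
\|D_{kj}\|^2\sle3\Big(\frac\mu K\|D_{\cdot j}\|^2+\frac\mu J\|D_{k\cdot}\|^2+\frac{\mu^2}{KJ}\|D\|^2\Big)\sle27\mu^2\omega .
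\end{equation}

Take $d$ at least as large as all the degrees used above, and put $L^+=\pE M$. For affine $f$ we have $(\pE f)^2\le\pE f^2$. Applying $\pE$ to \eqref{eq compare} and \eqref{eq total}--\eqref{eq block} gives
\begin{equation}\label{eq round}
\mathcal N(L^+-L)\le\frac r2,\qquad
\frac{\|L^+-L\|^2}{KJ}\le\frac{r^2}{16},\qquad
\max_{k,j}\|(L^+-L)_{kj}\|\le\frac{\sqrt{27}}4\mu r .
\end{equation}

Part 4. Iteration. By \eqref{eq spread}, each column of $H_1L$ has at least half of its squared norm on the blocks where $\Delta_{kj}=0$. On these blocks $L_{kj}$ is within $\eps$ of $\tilde F_{kj}$. Thus
\[
\mathcal N(L)\le\|L\|\le\sqrt2\,\kappa(\|\tilde F\|+\sqrt{KJ}\,\eps)\le2^Tr_* .
\]
The hypothesis of the first round holds, and \eqref{eq round} carries it to each later round. The last round has $r=r_*$, which gives the stated bound on $\|\hat L-L\|^2$. Since $\gamma\le1/4$, it also gives
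\[
\|\tilde F_{kj}-\hat L_{kj}-B_{kj}\|\le\eps+2\sqrt{27}\,\mu\kappa^2\eps/\gamma\le\tau .
\]
All claims about $\hat\Delta$ and $\hat B$ follow from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro few}]
Let $(H_1)_{kk}$ act as $(U_kU_k^\t)^{-1/2}$ on the range of $U_k$ and as the identity on its orthogonal complement. Its singular values lie in $[1/\kappa,1]$, and $(H_1)_{kk}U_k$ has orthonormal columns. Every $u=H_1Uy$ therefore has $\|u_k\|^2=\|u\|^2/K$. Thus \eqref{eq even} vanishes for $\theta=0$, and the leverage is at most one. The row space is treated in the same way. Finally, $\gamma=(1-4\alpha)/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm gauss}]
Put $V_k=G_k^\t G_k/p-I$ and $\bar V=K^{-1}\sum_kV_k$. On $h\times h$ matrices, define the self-adjoint operator
\[
\mathcal E(N)=K^{-1}\sum_k(V_kNV_k-\mE V_kNV_k).
\]
Let $\pi$ be the orthogonal projection onto matrices of trace zero. Set
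\[
e_1=\|\pi\mathcal E\pi\|_\op,\qquad e_2=\|\mathcal E(I)\|/h,\qquad e_3=\|\bar V\|_\op .
\]

Part 1. The certificate. Let $u=Gy/\sqrt{Kp}$, $u'=Gy'/\sqrt{Kp}$ and $N=yy'^\t$. We have $K\|u_k\|^2=\|y\|^2+y^\t V_ky$. Also, $\langle N,V_kNV_k\rangle=(y^\t V_ky)(y'^\t V_ky')$ has mean $2(y^\t y')^2/p$. Therefore
\begin{equation}\label{eq cov}
K\sum_k\|u_k\|^2\|u'_k\|^2-\|u\|^2\|u'\|^2=\frac2p(\tr N)^2+\langle N,\mathcal E(N)\rangle-\langle N,\bar VN\bar V\rangle .
\end{equation}
For an arbitrary matrix $N$, the decomposition $N=\pi N+(\tr N)I/h$ gives
\[
\langle N,\mathcal E(N)\rangle-\langle N,\bar VN\bar V\rangle\le(e_1+e_2+e_3^2)\|N\|^2+2e_2(\tr N)^2 .
\]
If $e_3<1$, we also have $(1-e_3)^2\|N\|^2\le\langle N,(I+\bar V)N(I+\bar V)\rangle$. At $N=yy'^\t$, the right side equals $\|u\|^2\|u'\|^2$.

Both are inequalities between quadratic forms in $N$. At $N=yy'^\t$ their gaps are therefore sums of squares of bilinear forms. So is $\|N\|^2-(\tr N)^2$, by Lagrange's identity. When $e_3<1$, the vector $y$ is a linear function of $u$. Combining these facts with \eqref{eq cov} shows that the column space is $\theta$-even with
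\[
\theta^2=\frac{2/p+e_1+3e_2+e_3^2}{(1-e_3)^2}.
\]

Part 2. We show that $e_1,e_2,e_3\to0$ in probability. We use the standard Gaussian bounds: for an $m\times h$ standard Gaussian matrix, the largest singular value exceeds $\sqrt m+\sqrt h+t$ with probability at most $e^{-t^2/2}$. If $m\ge h$, the same bound holds for the smallest being below $\sqrt m-\sqrt h-t$. Since $h/(Kp)\to0$, these give $e_3\to0$. With $b=h/p+\log K$, they also give $\mE\max_k\|V_k\|_\op^4\le Cb^4$. Further, $\max_k\|G_k\|_\op\le\sqrt p+\sqrt h+2\sqrt{\log K}$ with probability at least $1-1/K$, which proves the leverage bound.

Put $S=V_1^2$, and let $g$ be the first column of the first group of $G$. Then
\[
S_{11}=(\|g\|^2/p-1)^2+\|g\|^2\chi^2_{h-1}/p^2,
\]
where the chi-squared variable is independent of $g$. Hence $\mE S_{11}^2\le C(h/p)^2$. As $S$ is positive semidefinite,
\[
\mE e_2^2\le\frac{\mE\|S\|^2}{Kh^2}\le\frac{\mE(\tr S)^2}{Kh^2}\le\frac{\mE S_{11}^2}{K}\le\frac{Cb^2}K\to0 .
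\]

If $h=1$, then $e_1=0$. For $h\ge2$, the orthogonal invariance of $S$ gives
\[
\mE SNS=a_0N+a_1N^\t+a_1(\tr N)I,
\]
where $a_0=\mE S_{11}S_{22}\ge0$, $a_1=\mE S_{12}^2$ and $a_0+2a_1=\mE S_{11}^2$. On matrices of trace zero, this map has norm at most $\mE S_{11}^2\le Cb^2$. The operator $\mathcal T_k=\pi(V_k\otimes V_k)\pi$ satisfies $\mathcal T_k^2\preceq\pi(V_k^2\otimes V_k^2)\pi$. Therefore $\|\mE\mathcal T_k^2\|_\op\le Cb^2$.

For independent centered symmetric matrices $\mathcal Z_k$ of order $m$, \citet{tropp2016} gives
\[
\mE\Big\|\sum_k\mathcal Z_k\Big\|_\op\le C\Big\{\log(2m)\Big\|\sum_k\mE\mathcal Z_k^2\Big\|_\op\Big\}^{1/2}+C\log(2m)\big(\mE\max_k\|\mathcal Z_k\|_\op^2\big)^{1/2}.
\]
Take $\mathcal Z_k=(\mathcal T_k-\mE\mathcal T_k)/K$ and $m=h^2$. Then
\[
\mE e_1\le Cb\sqrt{\log(2h)/K}+Cb^2\log(2h)/K,
\]
which tends to zero by \eqref{eq range}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro many}]
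The stated bound on $\alpha$ equals $\alpha^*(\sqrt{2/p_0})$. By continuity, there is $\theta$ with $\theta^2>2/p_0$ and $\alpha<\alpha^*(\theta)$. Take $H_i=T_i^{-1}$. The column and row spaces of $H_1LH_2$ lie in the column spaces of $G_1$ and $G_2$. Theorem \ref{thm gauss} verifies Assumption \ref{ass even} on an event that depends only on $G_1$ and $G_2$. Theorem \ref{thm main} is deterministic and applies on this event.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm low}]
Stack $G_1$ and $G_2$, and multiply the result on the right by an independent uniformly distributed orthogonal matrix. This leaves $F$ unchanged, and $f$ is a polynomial of degree at most $2\ell$ in the rotated matrix. Under $\mP_0$, that matrix is standard Gaussian. Under $\mP_1$, its rows are conditionally independent, with law $N(0,I+\lambda_kxx^\t)$ in group $k$. Here $x$ is uniform on the unit sphere of $\mR^{h+1}$. The $2K$ variables $\lambda_k=2b_k/\alpha-1$ are independent, have mean zero, and are bounded in absolute value by $2/\alpha$.

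Let $\phi_{\mathbf i}$ be the orthonormal Hermite polynomials. By Cauchy--Schwarz, it suffices to bound
\[
\Sigma=\sum_{1\le|\mathbf i|\le2\ell}(\mE_1\phi_{\mathbf i})^2 .
\]
A single row $g\sim N(0,I+\lambda xx^\t)$ satisfies
\[
\mE\exp(t^\t g-\|t\|^2/2)=\exp\{\lambda(t^\t x)^2/2\}.
\]
Comparing coefficients shows that its Hermite moments of odd degree vanish. For a second row $g'$ with parameters $(\lambda',x')$, the same comparison gives
\[
\sum_{|\mathbf i|=2m}\mE\phi_{\mathbf i}(g)\,\mE\phi_{\mathbf i}(g')=\binom{2m}m\Big(\frac{\lambda\lambda'}4\Big)^m(x^\t x')^{2m}.
\]
The factor before $(x^\t x')^{2m}$ is the coefficient of $v^m$ in $(1-\lambda\lambda'v)^{-1/2}$.

Multiply these series over all rows, and average over two independent copies of the parameters. We obtain $\Sigma=\sum_{m=1}^{\ell}c_m\mE(x^\t x')^{2m}$, where $c_m\ge0$ is the coefficient of $v^m$ in $\psi(v)^{2K}$ and
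\[
\psi(v)=\sum_{m\ge0}\frac{(p/2)(p/2+1)\cdots(p/2+m-1)}{m!}(\mE\lambda_1^m)^2v^m .
\]
The linear coefficient of $\psi$ is zero, and its $m$th coefficient is at most $(4p/\alpha^2)^m$. For $m\le\ell$,
\[
\mE(x^\t x')^{2m}=\prod_{i=0}^{m-1}\frac{2i+1}{h+1+2i}\le(2\ell/h)^m .
\]
Consequently, $\Sigma\le\psi(2\ell/h)^{2K}-1\le(1+2a^2)^{2K}-1\le e^{4Ka^2}-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro ols}]
A column of $\tilde F-F$ has the form $(X^\t X)^{-1}X^\t e$. Its inner product with a unit vector is sub-Gaussian with variance parameter at most $\sigma^2/(n\lambda)$. The norm of its part in group $k$ is at most twice the largest inner product over a $1/2$-net of at most $5^p$ unit vectors. Take a union bound over the net points, the $K$ groups and the $Q$ columns. With probability at least $1-\nu$, all these parts have squared norm at most
\[
\frac{8\sigma^2\{p\log5+\log(KQ/\nu)\}}{n\lambda}.
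\]
Summing over the columns of a block verifies Assumption \ref{ass pilot}.
\end{proof}

\end{document}
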